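# The Price of Locality on Dynamic Graphs: A Minimax Formula for Predicting Event Marks under Finite Hidden Node States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention models for dynamic graphs predict each event from a small context, although hidden node states can carry information arbitrarily far. We determine the worst-case cost of this restriction for a given stream of interactions whose marks (labels, ratings, readings) are generated by nodes with $n$ hidden states. For every stream and every subset-closed family of contexts, the excess log-loss per event lies between $\Phi\log(n\gamma^4/512)$ and $\Phi\log n$. Here $\Phi$ is the value of a linear program that fractionally cuts the stream into contexts, and $\gamma=\min(\Phi,1)$. The leading term is therefore exact when $\log n$ is large compared with $\log(2/\gamma)$. The upper bound holds on every sequence and needs no mixing assumption. The lower bound uses event-dependent dynamics and large mark alphabets. For pairwise events, the same quantity governs statistical-query training of any architecture on repeated episodes, and it obeys a two-sided inequality with the low Laplacian frequencies of sub-streams. Consequently, bounded contexts are asymptotically optimal for all finite-state dynamics exactly on hyperfinite families of pairwise streams.

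## 1 Introduction

### 1.1 Background and Challenges

Models of dynamic graphs handle the past in two ways. Recurrent models keep a memory at each node and update it at each interaction [17], [20]. Attention models read a limited set of earlier events [22].

EasyDGL [6] is of the second kind. It uses two or three layers and short histories, and its one-snapshot traffic model outperforms baselines that read twelve snapshots. Its authors raise the concern that so little history may lose information, and they answer it with an argument about path lengths in the network. This paper measures that loss, following the three stages of their pipeline.

■ *Q1: how much predictive power does a local encoder give up?*

For one sequence from a hidden Markov model with $n$ states, a window of $s$ symbols loses at most $(\log n)/s$ per symbol [21]. On a graph, histories split and merge, so information can enter a context from many directions. The answer must depend on the stream.

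■ *Q2: can a larger model be trained to recover the loss?*

A global encoder can represent the optimal predictor. That does not mean training will find it.

■ *Q3: can the loss be read from the graph spectrum?*

EasyDGL attributes the accuracy of a trained model to Laplacian frequencies. We ask whether a spectrum also limits the accuracy of every local model.

### 1.2 Approach Overview and Contributions

We fix the participants and times of the events and predict their marks. Joining consecutive events of each node gives the *event graph*. Its *fragmentation cost* $\Phi$ is the least number of links per event that must be cut, fractionally, to divide it into admissible contexts.

**1) A minimax formula (Sec. 3).** Over all dynamics with $n$ hidden states per node, the worst-case loss of the best local predictor is at most $\Phi\log n$ and at least $\Phi\log(n\gamma^4/512)$. The constants do not depend on the stream or the contexts. An optimal solution of the linear program gives the predictor, and an optimal dual solution gives the hard dynamics.

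**2) A limit on training (Sec. 4).** For pairwise events and repeated episodes, statistical-query training with budget $B$ does essentially no better in the worst case than counting patterns on $O(\log B/\log n)$ events. This holds for every architecture, provided $n$ is large enough for the lower bound above to be effective.

**3) A spectral characterization (Sec. 5).** For pairwise events, $\Phi$ is bounded above and below by low-frequency quantiles of sub-streams. Together with the minimax formula, this identifies the families of streams on which bounded contexts always suffice.

**4) Explicit rates (Sec. 6).** With contexts of $s$ events, $\Phi$ has order $1/s$ on sequences, $s^{-1/3}$ on grid-shaped road networks, and $1$ on expanders. Contexts of diameter $R$ give $\Phi=O(\log(NR)/R)$ on every pairwise stream with $N$ nodes.

## 2 Background and Problem Statement

### 2.1 Preliminaries

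Logarithms are in base 2 unless written $\ln$. We use the following generalization of Hölder's inequality.

**Finner's inequality [11].** Let $\xi=(\xi_e)_{e\in V}$ range over a finite product of finite sets. Let weights $x_S>0$ on some subsets $S\subseteq V$ satisfy $\sum_{S\ni e}x_S=1$ for every $e$. Then nonnegative functions $g_S$ of $\xi_S$ satisfy

$$\sum_\xi\prod_S g_S(\xi_S)^{x_S}\le\prod_S\Big(\sum_{\xi_S}g_S(\xi_S)\Big)^{x_S}.\tag{1}$$

### 2.2 Problem Formulation and Notations

**Definition 1 (Event Graph).** A *stream* is a set $V$ of $M$ events at distinct real times, each involving a finite set of nodes. For each node, draw a *link* from each of its events to its next event. The resulting directed acyclic multigraph is the event graph $H$.

We write $d_e$ for the total degree of $e$, and $\partial S$ for the set of links with exactly one end in $S$. Connectivity and distance ignore directions. A stream is *pairwise* if each event involves at most two nodes. In that case $d_e\le4$, even if the underlying network has hubs.

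**Definition 2 ($n$-State Model).** Each link $f$ carries a hidden state $z_f\in[n]$, and each event has a mark $y_e$ in a finite alphabet. An arbitrary probability kernel $\psi_e$ draws the mark and the outgoing states given the incoming states. The law of the marks is

$$p(y)=\sum_z\prod_{e\in V}\psi_e\big(y_e,z_{\mathrm{out}(e)}\mid z_{\mathrm{in}(e)}\big).$$

The kernels may depend on timestamps and event features. They can absorb independent initial states and the independent evolution of each node between its events. A recurrent model with $b$ bits of memory per node, which reads and updates only the participants of each event, is an example with $n=2^b$.

**Definition 3 (Local Predictor).** A *context family* $\mathcal F$ is a collection of subsets of $V$ that contains all singletons and is closed under taking subsets. The main example is $\mathcal F_s=\{S:|S|\le s\}$.

Fix an order $\prec$ in which marks are revealed, such as chronological order. A *reader* for $e$ is a decision tree that inspects marks preceding $e$ and outputs a distribution for $y_e$. On each branch, the inspected set $Q$ must satisfy $Q\cup\{e\}\in\mathcal F$. A *local predictor* assigns to each event a fixed convex combination $q_e$ of readers. We write $q(y)=\prod_e q_e(y_e\mid y_{\prec e})$.

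Readers may know the whole stream and the true model, may choose what to inspect adaptively, and may use unlimited computation.

**Definition 4 (Price of Locality).** With $p$ ranging over $n$-state models and $q$ over local predictors,

$$\mathrm{Price}_n(H,\mathcal F)=\sup_p\inf_q\frac1M\,\mathrm{KL}(p\,\|\,q).$$

This is the worst-case excess log-loss per event over the predictor that sees all preceding marks.

**Definition 5 (Fragmentation Cost).**

$$\Phi=\frac1M\min\Big\{\frac12\sum_{\emptyset\ne S\in\mathcal F}x_S|\partial S|\ :\ x\ge0,\ \ \sum_{S\ni e}x_S=1\ \text{ for all }e\Big\}.\tag{2}$$

We write $\Phi_s$ when $\mathcal F=\mathcal F_s$, and we put $\gamma=\min(\Phi,1)$. For an ordinary partition, the objective inside the braces counts the links that are cut. Linear programming duality gives

$$\Phi=\frac1M\max\Big\{w(V)\ :\ w\in\mathbb R^V,\ \ w(S)\le\tfrac12|\partial S|\ \text{ for all }S\in\mathcal F\Big\},\tag{3}$$

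where $w(S)=\sum_{e\in S}w_e$.

### 2.3 Related Works

#### 2.3.1 Prediction from Limited Context

The closest result is that of Sharan, Kakade, Liang and Valiant [21]. They prove the $(\log n)/s$ bound for sequences, show that its order is optimal, and give a conditional computational lower bound. Their setting corresponds to an event graph that is a path. We treat all event graphs and context families and identify the leading constant.

Guarantees for local filtering on networks [4], [19] assume mixing or weak interactions. El Alaoui and Montanari [8] study static estimation with side information. They show that local algorithms are nearly optimal on amenable graphs and can fail on random regular graphs. Our bounds are quantitative and apply to each graph individually.

Feng, Chen and Yu [10] study the complexity needed for dynamic graph prediction through a predictive dimension, defined relative to a representation family. Gaitonde, Moitra and Mossel [13] show that fully observed dynamics can remove parity-type obstacles to learning. Our lower bounds show that such obstacles remain when states are hidden.

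#### 2.3.2 Sources of the Techniques

Pairing a Hölder or entropy bound with a construction from the dual program follows the work of Atserias, Grohe and Marx on join sizes [2]. Random local maps attain cut bounds in network coding [15] and in tensor networks [14]. Partition bounds for geometrically local codes appear in [5]. The statistical-query argument adapts the Fourier method of [3]. The spectral bounds adapt arguments of Donath and Hoffman [7] and of Arora, Barak and Steurer [1].

## 3 Encoding: A Minimax Formula for Local Prediction

**Theorem 1 (Price of Locality).** *For every stream, context family, revealing order and $n\ge2$,*

$$\Phi\,\log\frac{n\gamma^4}{512}\ \le\ \mathrm{Price}_n(H,\mathcal F)\ \le\ \Phi\log n,$$

*where the left side is read as $0$ if $\Phi=0$. Moreover:*

1. *For each $n$-state model $p$, some local predictor satisfies $q(y)\ge n^{-M\Phi}p(y)$ for every $y$.*
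2. *The lower bound holds with event-dependent kernels and marks of at most $d_e\log n$ bits.*

In particular, the price is at least $(1-\varepsilon)\Phi\log n$ once $n\ge(512/\gamma^4)^{1/\varepsilon}$. Part 1 does not require the data to come from $p$. It says that a local predictor can replace a recurrent model of the kind in Definition 2, on any data, at a cost per event of at most $\Phi$ for each bit of node memory.

### 3.1 The Predictor from the Primal Program

*Proof of the upper bound.* Let $x$ be optimal in (2), and keep only the sets with $x_S>0$. For a link $f$ from $e$ to $e'$, put

$$\delta_f=1-\sum_{S\supseteq\{e,e'\}}x_S.$$

The sets that $f$ enters have total weight $\delta_f$, and so do the sets that it leaves. Hence $\sum_f\delta_f=M\Phi$.

For each $S$, run the events of $S$ in chronological order, feeding an independent uniform state into every link that enters $S$. Let $r_S$ be the resulting law of $y_S$.

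To compare these laws with $p$, give each link two variables. The sent state $z_f$ belongs to its tail, and the received state $z'_f$ belongs to its head. Let $\xi_e$ collect the variables belonging to $e$. For fixed $y$, define

$$g_S(\xi_S)=\prod_{e\in S}\psi_e\big(y_e,z_{\mathrm{out}(e)}\mid z'_{\mathrm{in}(e)}\big)\prod_{f\text{ inside }S}\mathbf 1[z_f=z'_f]\prod_{f\text{ entering }S}\frac1n.$$

Then $\sum_{\xi_S}g_S=r_S(y_S)$. When $z=z'$, we have $\prod_Sg_S^{x_S}=n^{-M\Phi}\prod_e\psi_e$. Keeping only these terms on the left of (1) gives

$$n^{-M\Phi}\,p(y)\le\prod_S r_S(y_S)^{x_S}.\tag{4}$$

Now define

$$q_e(y_e\mid y_{\prec e})=\sum_{S\ni e}x_S\;r_S\big(y_e\mid y_{\{e'\in S:\,e'\prec e\}}\big),\tag{5}$$

with conditionals on null events chosen arbitrarily. This is a local predictor. Suppose $p(y)>0$, so that every $r_S(y_S)$ is positive by (4). The weighted arithmetic–geometric mean inequality and the chain rule for each $r_S$ give $q(y)\ge\prod_Sr_S(y_S)^{x_S}$. Together with (4), this proves part 1 and the upper bound. ∎

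For expected loss, the mixture is unnecessary. Each event can use the single set $S\ni e$ whose conditional in (5) has the least expected loss.

### 3.2 The Hard Dynamics from the Dual Program

We construct marks that satisfy many linear relations but look uniform within every context.

Put $b=\lfloor\log n\rfloor$. For $u=(u_e)_{e\in V}$, let $\operatorname{supp}u$ be the set of events with $u_e\ne0$. Let $\ell(S)$ be the number of links with at least one end in $S$.

**Lemma 1 (Hidden Relations).** *Suppose $\Phi>0$. There are integers $0\le a_e\le bd_e$ and a random subspace $D$ of $W=\bigoplus_e\mathbb F_2^{a_e}$ such that:*

- *(a) for every outcome of $D$ and every $c\in W$, the uniform law on $c+D^\perp$ is an $n$-state model;*
- *(b) for nonzero $u\in D$, no connected component of $\operatorname{supp}u$ belongs to $\mathcal F$;*
- *(c) for each $u\in W$, $\Pr[u\in D]\le2^{-b\,\ell(\operatorname{supp}u)}$;*
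- *(d) $\mathbf E\dim D\ge M\Phi\log(n\gamma^4/512)$.*

The lemma is proved in Appendix A.

*Proof of the lower bound.* Fix an outcome of $D$ whose dimension $k$ is at least the expectation in (d). Let $Y$ be uniform on $D^\perp$. Its law $p$ is an $n$-state model, and its entropy is $\sum_ea_e-k$.

Let $S\in\mathcal F$. By (b) and closure under subsets, no nonzero vector of $D$ is supported in $S$. The projection of $D^\perp$ to the coordinates of $S$ is therefore onto, so $Y_S$ is uniform.

Consider a leaf of a reader for $e$, with inspected set $Q$. Reaching this leaf depends only on $Y_Q$, and $Y_{Q\cup\{e\}}$ is uniform. Thus $Y_e$ is uniform given the leaf. Averaging over leaves and readers gives

$$\mathbf E\,q_e(Y_e\mid Y_{\prec e})=2^{-a_e}.$$

By Jensen's inequality, the expected log-loss at $e$ is at least $a_e$. Summing and subtracting the entropy gives $\mathrm{KL}(p\|q)\ge k$ for every local predictor. ∎

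## 4 Training: Masked Objectives and Statistical-Query Limits

### 4.1 Masked and Point-Process Objectives

Theorem 1 also covers masked prediction when the masking rate is uniform on $[0,1]$. Give the events independent uniform priorities and reveal them in increasing order. Given that $e$ has priority $\rho$, each other mark is visible independently with probability $\rho$. The average masked loss is therefore the average loss over random orders. Neither the laws $r_S$ nor the hard model depends on the order, so both bounds carry over.

When event times are themselves generated by the dynamics, a related argument bounds the loss in point-process likelihood. We claim only an upper bound in this setting.

**Proposition 1.** *Let each node $v$ of a fixed network have a state in $[n]$. Suppose $v$ jumps to state $i$ and emits symbol $k\in[K]$ at a rate $\lambda_{v,i,k}$ determined by its own and its neighbors' states, with $\sum_{i,k}\lambda_{v,i,k}\le1$. One symbol may denote an unobserved jump.*

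*Partition the nodes into clusters, and let $\beta$ be the fraction with a neighbor in another cluster. Divide the horizon into blocks of length $\tau$. There are intensities, depending only on observed events in the current cluster and block, whose expected log-likelihood is within*

$$\beta\,(1+\ln nK)+\frac{\ln n}{\tau}$$

*nats of the optimum, per node and unit time.*

*Proof.* Define a reference process by two changes. Redraw all states uniformly at the start of each block. Give every node with a neighbor in another cluster the constant rates $1/(nK)$. Different cluster–block pairs are then independent, so the observed reference process has intensities of the required form.

Compare the laws of the complete paths. Each redrawn state contributes at most $\ln n$ to the relative entropy. Each modified node contributes at the expected rate

$$\mathbf E\sum_{i,k}\Big(\lambda_{v,i,k}\ln(nK\lambda_{v,i,k})-\lambda_{v,i,k}+\frac1{nK}\Big)\le\ln(nK)+1.$$

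The other nodes contribute nothing. Passing to the observed events cannot increase relative entropy. ∎

### 4.2 A Limit for Every Architecture

Fix a pairwise stream and $n=2^b$, and let marks lie in $\{0,1\}^{4b}$. The learner has access to episodes from an unknown $n$-state model on this stream, such as repeated days on a road network.

A *statistical-query learner with budget $B$* adaptively chooses at most $B$ functions $\phi$ from episodes to $[-1,1]$. For each, it receives $\mathbf E_p\phi$ up to an adversarial error $1/B$. It then outputs any predictor $q$, local or not. This includes gradient training in which each bounded gradient coordinate is one query at that precision. Let $\mathrm{Learn}(B)$ be the minimax value of $\mathbf E\,\mathrm{KL}(p\|q)/M$.

**Theorem 2 (Training Limit).** *In this setting, let $s\ge1$ and $\gamma=\min(\Phi_s,1)$.*

1. *If $B\ge Mn^{4s}$, then $\mathrm{Learn}(B)\le\Phi_s\log n+3/M$.*
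2. *If $B\le n^{s/4}$, then*

$$\mathrm{Learn}(B)\ge\Phi_s\log\frac{n\gamma^4}{512}-4n^{-s/4}\log n-\frac1M.$$

For $B\ge\max(M^2,n^8)$, both parts apply with values of $s$ within constant factors of $\log B/\log n$.

*Proof of part 1.* A basic optimal solution of (2) uses at most $M$ sets. For each such $S$, query the probability of each of its at most $n^{4s}$ patterns. Add $1/B$ to every answer and normalize. The resulting table satisfies

$$\hat p_S\ge\frac{p_S}{1+2n^{4s}/B},$$

where $p_S$ is the true marginal. Use these tables in place of $r_S$ in (5).

We have $\mathbf E\log p_S(Y_S)\ge\mathbf E\log r_S(Y_S)$ and $\sum_Sx_S\le M$. By (4), the excess loss per event is at most $\Phi_s\log n+\log(1+2/M)$, and $\log(1+2/M)\le3/M$.

*Proof of part 2.* We may assume $\Phi_s>0$. Draw $D$ from Lemma 1 and an independent uniform $c\in W$. Let $p$ be uniform on $c+D^\perp$, with marks padded by zeros, and put $k=\dim D$.

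By (b), the support of a nonzero $u\in D$ has a component with more than $s$ events, so it touches at least $s$ links. By (c), every nonzero $u$ satisfies $\Pr[u\in D]\le n^{-s}$.

Let $\upsilon$ be uniform on $W$. For a fixed query, Fourier expansion on $W$ gives

$$\mathbf E_p\phi-\mathbf E_\upsilon\phi=\sum_{u\in D\setminus\{0\}}\hat\phi(u)(-1)^{u\cdot c}.$$

Averaging its square over $c$ and then $D$ gives $\sum_{u\ne0}\Pr[u\in D]\hat\phi(u)^2\le n^{-s}$.

Fix the learner's coins, and let $q_0$ be its output when every answer is $\mathbf E_\upsilon\phi$. The adversary gives these answers whenever they are valid. By Chebyshev's inequality, all of them are valid outside an event of probability at most $B^3n^{-s}\le n^{-s/4}$.

Put $X=2^kq_0(c+D^\perp)$. Averaging over $c$ gives $\mathbf EX\le1$. Also,

$$\mathrm{KL}(p\|q_0)\ge-\log q_0(c+D^\perp)\ge k-\log(1+X).$$

Relative entropy is nonnegative on the exceptional event, and $k\le4bM$. Since $\mathbf E\log(1+X)\le1$, the learner's expected relative entropy is at least $\mathbf Ek-4bMn^{-s/4}-1$. Apply (d) and divide by $M$. ∎

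## 5 Interpreting: Locality in the Graph Fourier Domain

Consider a pairwise stream. For nonempty $U\subseteq V$, let $L_U$ be the combinatorial Laplacian of the undirected multigraph induced on $U$. Let $\mu_s(U)$ be its $\lceil|U|/s\rceil$-th smallest eigenvalue, and define

$$\Lambda_s=\max_{U}\frac{|U|}{M}\,\mu_s(U).$$

Thus $\Lambda_s$ is small when every large sub-stream has a $1/s$ fraction of its spectrum near zero.

**Theorem 3 (Spectral Bounds).** *For every pairwise stream and integer $s\ge2$,*

$$\Phi_s\ge\tfrac14\Lambda_{2s}\qquad\text{and}\qquad\Phi_{8s^2}\le16\sqrt{\Lambda_s}.$$

*Proof.* Let $x$ be optimal for $\Phi_s$, and put $X=\sum_Sx_S\mathbf 1_{S\cap U}\mathbf 1_{S\cap U}^\top$. This matrix is positive semidefinite, has trace $|U|$, and has nonnegative entries with row sums at most $s$. Hence $X\preceq sI$.

The eigenvectors of $L_U$ with index below $\lceil|U|/(2s)\rceil$ therefore carry at most half of its trace. It follows that

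$$\tfrac12|U|\,\mu_{2s}(U)\le\operatorname{tr}(L_UX)\le2M\Phi_s,$$

which proves the first bound.

For the second, we show that each nonempty $U$ contains a nonempty set $S$ of at most $8s^2$ events with at most $8\sqrt\mu\,|S|$ links to $U\setminus S$, where $\mu=\mu_s(U)$. If $\mu=0$, there are at least $|U|/s$ components, and the smallest will do.

Otherwise, put $Z(t)=\operatorname{tr}e^{-tL_U}$ and take $t=(\ln s)/\mu$. Then $Z(t)\ge|U|/s^2$. Convexity of $\ln Z$ gives $-Z'(t)\le2\mu Z(t)$. The columns $h_e$ of $e^{-tL_U/2}$ are probability vectors, and

$$\sum_{e\in U}\Big(\frac{h_e^\top L_Uh_e}{2\mu}+\frac1{s^2}\Big)\le2Z(t)=2\sum_{e\in U}\|h_e\|^2.$$

So some column $h$ satisfies $h^\top L_Uh\le4\mu\|h\|^2$ and $\|h\|^2\ge1/(2s^2)$.

Let $g=(h-\|h\|^2/4)_+$. Its support has at most $8s^2$ events, and $\|g\|^2\ge\|h\|^2/2$. Hence $g^\top L_Ug\le8\mu\|g\|^2$. By Cauchy–Schwarz and the degree bound,

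$$\sum_{\text{links }(e,e')\text{ in }U}|g_e^2-g_{e'}^2|\le\sqrt{g^\top L_Ug\cdot8\|g\|^2}\le8\sqrt\mu\,\|g\|^2.$$

Integrating over the level sets of $g^2$ yields the required $S$.

Start from $U=V$ and remove such sets repeatedly. At each step, $\mu\le M\Lambda_s/|U|$. The total number of links cut is at most $8\sqrt{M\Lambda_s}\sum_{j\le M}j^{-1/2}\le16M\sqrt{\Lambda_s}$. ∎

A family of event graphs is *hyperfinite* [9] if, for each $\varepsilon>0$, there is an $s$ such that every member splits into components of at most $s$ events after at most $\varepsilon M$ links are deleted.

**Corollary 1.** *For a family of pairwise streams, the following are equivalent, with limits taken as $s\to\infty$.*

1. *For every $n$, $\sup_H\mathrm{Price}_n(H,\mathcal F_s)\to0$.*
2. *The event graphs are hyperfinite.*
3. *$\sup_H\Lambda_s\to0$.*

*Proof.* We show that each condition is equivalent to $\sup_H\Phi_s\to0$. For the third, this is Theorem 3.

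For the first, the upper bound of Theorem 1 gives one direction. Conversely, suppose $\sup_H\Phi_s>\varepsilon$ for all $s$, where $0<\varepsilon\le1$. Any $n\ge1024/\varepsilon^4$ then keeps the supremum of the price above $\varepsilon$.

For the second, every partition into sets of size at most $s$ is feasible in (2). Conversely, use the rounding of Kleinberg and Tardos [16]. Draw sets independently with probabilities proportional to $x_S$, and assign each event to the first draw containing it. A link $f$ is cut with probability $2\delta_f/(1+\delta_f)$. Some outcome therefore cuts at most $2M\Phi_s$ links. ∎

## 6 Examples and Discussion

### 6.1 Fragmentation Costs of Common Streams

A stream *runs in rounds* on a network if each round has exactly one event on every edge, in any order.

**Proposition 2.**

1. *For a single sequence, $1/s-1/M\le\Phi_s\le1/s$.*
2. *For rounds on a planar network of maximum degree $\Delta$, $\Phi_s=O_\Delta(s^{-1/3})$.*
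3. *For more than $s$ rounds on a square torus grid of side greater than $s$, $\Phi_s=\Theta(s^{-1/3})$.*
4. *Suppose a network has $N$ nodes and maximum degree $\Delta$, and each set $A$ of at most $N/2$ nodes has at least $\kappa|A|$ outgoing edges. For rounds on this network, $\Phi_s\ge\kappa/\Delta^2$ whenever $s\le N/4$.*
5. *For any pairwise stream on $N$ nodes, contexts of diameter at most $R\ge2$ in $H$ give $\Phi\le(1+16\ln(NR))/R$.*

*Proof.* (1) Consecutive blocks give the upper bound. For the lower bound, $\sum_Sx_S\ge M/s$, and each set missing the first event has an entering link. Hence $M\Phi_s=\sum_f\delta_f\ge M/s-1$.

(2) By planar separators [12], the $m$ edges split into groups of at most $r$ edges, with $O_\Delta(m/\sqrt r)$ nodes shared between groups. Use one context for each group and each block of $j$ rounds. The cost is $O_\Delta(r^{-1/2}+j^{-1})$. Take $r=\lfloor s^{2/3}\rfloor$ and $j=\lfloor s^{1/3}\rfloor$.

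(3) Square patches give the upper bound as in (2). For the lower bound, map each event to its round and the left or lower endpoint of its edge. This map onto a three-dimensional grid is two-to-one.

Let $S'$ be the image of a set $S$ with $|S|\le s$. It contains no full axis line, so the Loomis–Whitney inequality [18] gives at least $|S'|^{2/3}$ boundary edges. Events over adjacent grid points are joined by a path of at most seven links. Each boundary edge of $S'$ thus yields a link of $\partial S$, and each link is used $O(1)$ times. Hence $|\partial S|=\Omega(s^{-1/3}|S|)$. A constant vector $w$ in (3) finishes the proof.

(4) Let $|S|\le N/4$, let $S_t$ be its events in round $t$, and let $A_t$ be their participants. Then $2|S_t|/\Delta\le|A_t|\le N/2$. At least $\kappa|A_t|/\Delta$ nodes of $A_t$ have an edge leaving $A_t$. Each has events both inside and outside $S$ in round $t$, and so has a boundary link within that round. Thus $|\partial S|\ge2\kappa|S|/\Delta^2$, and (3) applies.

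(5) Cut the stream into chronological blocks of $NR$ events. This cuts at most $M/R$ links. Put $\eta=16\ln(NR)/R$. Since $\Phi\le2$, we may assume $\eta\le4$.

Within the remaining part of a block, grow a ball until it has at most $\eta$ outgoing links per event, and remove it. Each unsuccessful step multiplies its size by more than $1+\eta/4\ge e^{\eta/8}$, so its radius is at most $R/2$. Repeating this cuts at most $\eta M$ further links. ∎

### 6.2 Further Discussion

To lose at most $\varepsilon$ bits per event, a sequence needs contexts of $O(1+(\log n)/\varepsilon)$ events, and a bounded-degree planar network running in rounds needs at most the cube of this. Neither bound depends on the size of the network. On expanders, with $n$ a large enough constant, even $N/4$ events leave a constant loss.

The scope of these results has four limits.

- The sharp bounds concern marks on a given stream. For generated event times we prove only Proposition 1.
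- The contexts in (5) may contain earlier events that have no time-respecting path to the target.
- The lower bound is informative only for $n>512/\gamma^4$. We do not determine the price for fixed $n$ as $\Phi\to0$.
- Theorem 2 concerns statistical queries. Gaussian elimination on raw episodes can learn its hard instances.

## 7 Conclusion

For marks on a given stream with finite hidden node states, one linear program determines the leading term of the worst-case cost of local prediction as the number of states grows. Its primal solution selects the contexts, and its dual solution shows where information can be hidden from them. On pairwise streams, the same program governs statistical-query training and is controlled by the low frequencies of the event graph.

## Appendix A: Proof of Lemma 1

Each link will carry $b$ fresh random bits, and each event will reveal random linear combinations of the bits on its links. The dual solution determines how many combinations each event reveals.

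### A.1 Preliminaries

The first lemma is the usual percolation bound on the number of connected sets.

**Lemma 2 (Counting).** *For $0<\gamma\le1$ and each event $e$,*

$$\sum_{S\ni e,\ S\text{ connected}}2^{-\gamma|S|}(\gamma/2)^{|\partial S|}\le1.$$

*Proof.* Keep each link independently with probability $2^{-\gamma}$. The component of $e$ equals $S$ whenever a fixed spanning tree of $S$ is kept and all of $\partial S$ is deleted. Since $1-2^{-\gamma}\ge\gamma/2$, this has probability at least the summand. The events for different $S$ are disjoint. ∎

**Lemma 3 (Rounding).** *Let $C$ be a component of $H$, with real numbers $\alpha_e\ge0$. There are integers $0\le a_e\le\lceil\alpha_e\rceil$ such that $a(C)\ge\alpha(C)$ and*

$$a(S)\le\alpha(S)+2|\partial S|\qquad\text{for every }S\subsetneq C.$$

The proof is in Sec. A.3.

### A.2 Proof of Lemma 1

Put $\theta=6+4\log(1/\gamma)$. If $b<\theta$, the bound in (d) is negative, and we take all $a_e=0$. Assume from now on that $b\ge\theta$.

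**Step 1: dual weights.** Let $w$ be optimal in (3). The singleton constraints give $w_e\le d_e/2$. We also have $w_e\ge-d_e/2$. Otherwise, every $S\in\mathcal F$ containing $e$ would satisfy

$$w(S)<\tfrac12|\partial(S\setminus\{e\})|-\tfrac12d_e\le\tfrac12|\partial S|,$$

and $w_e$ could be increased.

Set $a_e=0$ on each component of $H$ that belongs to $\mathcal F$. Such a component has total weight at most zero, so the remaining events $V'$ satisfy $w(V')\ge M\Phi$.

Call a set *small* if it is nonempty, connected, contained in $V'$ and a member of $\mathcal F$. A small set is a proper subset of its component, so $|\partial S|\ge1$. In particular, $d_e\ge1$ on $V'$.

**Step 2: mark lengths.** For $e\in V'$, put

$$\alpha_e=\tfrac12bd_e+(b-\theta)w_e-\gamma.$$

Step 1 gives $0\le\alpha_e\le bd_e$. Round these numbers on each component by Lemma 3. Since $\ell(V')=\frac12\sum_{e\in V'}d_e$,

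$$a(V')-b\,\ell(V')\ge(b-\theta)M\Phi-\gamma M.\tag{6}$$

For any set, $\ell(S)=\frac12\big(\sum_{e\in S}d_e+|\partial S|\big)$. For small $S$, Lemma 3 and the dual constraint therefore give

$$a(S)-b\,\ell(S)\le-\big(\tfrac\theta2-2\big)|\partial S|-\gamma|S|.$$

Our choice of $\theta$ makes $2^{-(\theta/2-2)}=\gamma^2/2$. Using $|\partial S|\ge1$ and then Lemma 2,

$$\sum_{S\text{ small}}2^{a(S)-b\ell(S)}\le\gamma\sum_{S\text{ small}}2^{-\gamma|S|}(\gamma/2)^{|\partial S|}\le\gamma M.\tag{7}$$

**Step 3: random local maps.** For each event $e$ and incident link $f$, draw an independent uniform matrix $A_{e,f}\in\mathbb F_2^{a_e\times b}$. Let $A$ be the block matrix with these blocks and zeros elsewhere, and put

$$D_0=\{u\in W:u^\top A=0\}.$$

At most $b\,\ell(V')$ columns of $A$ are nonzero. Hence $\dim D_0$ is at least the right side of (6).

Fix $u$ with support $S$. The block of $u^\top A$ at a link $f=(e,e')$ is $u_e^\top A_{e,f}+u_{e'}^\top A_{e',f}$. These blocks are independent and uniform over the links touching $S$, and they vanish elsewhere. Thus

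$$\Pr[u\in D_0]=2^{-b\ell(S)}.\tag{8}$$

At most $2^{a(S)}$ vectors have support $S$. By (7), the expected number of vectors in $D_0$ with small support is at most $\gamma M$.

**Step 4: removing the visible relations.** For each such vector, select its first nonzero bit coordinate. Let $J$ be the set of selected coordinates, and define

$$D=\{u\in D_0:u_j=0\text{ for all }j\in J\}.$$

Property (c) follows from (8), because $D\subseteq D_0$.

For (b), no link touches two different components of $\operatorname{supp}u$. The restriction of $u\in D$ to one component therefore lies in $D$. If that component belonged to $\mathcal F$, it would be small, and the restriction would have a nonzero coordinate in $J$. This is impossible.

For (d), use $\gamma\le\Phi$ and $b\ge\log n-1$:

$$\mathbf E\dim D\ge(b-\theta)M\Phi-2\gamma M\ge M\Phi\big(\log n-9-4\log(1/\gamma)\big).$$

For (a), let each event draw a fresh uniform $Z_f\in\mathbb F_2^b$ for each outgoing link and emit

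$$Y_e=c_e+\sum_{f\text{ incident to }e}A_{e,f}Z_f+\zeta_e.$$

Here $\zeta$ has independent uniform bits on $J$ and is zero elsewhere. This is an $n$-state model because $2^b\le n$. Its marks are uniform on $c+\operatorname{im}A+\mathbb F_2^J$. The annihilator of $\operatorname{im}A+\mathbb F_2^J$ is $D$, so this coset equals $c+D^\perp$. ∎

### A.3 Proof of Lemma 3

List $C$ as $e_1,\dots,e_m$ in the order of first visits by a depth-first walk around a spanning tree. Put

$$\sigma_i=\sum_{j\le i}\alpha_{e_j},\qquad a_{e_i}=\lceil\sigma_i\rceil-\lceil\sigma_{i-1}\rceil.$$

Then $0\le a_e\le\lceil\alpha_e\rceil$ and $a(C)\ge\alpha(C)$. On any run of consecutive events, the sum of $a$ exceeds the sum of $\alpha$ by at most one.

Suppose a nonempty $S\subsetneq C$ consists of $\rho$ maximal runs. Between consecutive runs, the walk leaves and re-enters $S$, so it crosses $\partial S$ at least $2(\rho-1)$ times. It traverses each link at most twice. Hence $\rho\le|\partial S|+1\le2|\partial S|$, and summing over the runs proves the claim. ∎
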